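# A SHORT PROOF OF THE STATISTICAL CHARACTERIZATION OF LEARNABLE SEQUENCES

Claude

*Autonomous unpublished manuscript*

Let $X=\{0,1\}$. We write $X^*$ for the finite and $X^\infty$ for the infinite sequences over $X$, $\Lambda$ for the empty word, $|x|$ for the length of $x$, $x^i$ for its first $i$ digits, and $\sqsubseteq$ for the prefix relation. A *growth function* is a recursive, nondecreasing, unbounded function $\mathbb N\to\mathbb N$. Logarithms are binary, and $\forall^\infty n$ means "for all but finitely many $n$".

Informally, a sequence is learnable if some recursive time bound suffices for describing its initial segments: allowing more time brings no effectively noticeable saving. Fuchs [1, Theorem 2] showed that, with the definitions recalled below, these are exactly the sequences that are Schnorr random for some recursive probability measure; see also Schnorr and Fuchs [5].

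We give a shorter proof of this theorem. Like that of [1], it compares code lengths with probabilities. The saving is that a single construction yields both the measure and the code. We cut the unit interval repeatedly at dyadic points, keeping each piece *strictly* longer than the weight it has to carry. No earlier result is used, apart from the existence of the universal operator that occurs in the definitions.

The setting is that of [1]. A *monotonic operator* (Levin [3]) is a recursively enumerable relation $A\subseteq X^*\times X^*$ such that

$$yAx,\quad vAu,\quad y\sqsubseteq v\quad\Longrightarrow\quad x\sqsubseteq u\ \text{ or }\ u\sqsubseteq x. \tag{1}$$

Fix a universal monotonic operator $U$. Thus for each monotonic operator $A$ one can find a word $w$ such that $yAx$ implies $wyUx$. Fix also a running time $\Phi$ for $U$: the value $\Phi(y,x)$ is defined exactly when $yUx$, and "$\Phi(y,x)\le s$" is decidable. As in [1], it is assumed that

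$$\Phi(y,x)\ge\log|y|. \tag{2}$$

**Notations:** For a growth function $T$ let

$$M^T_x:=\{y\in X^*\mid \forall i\le|x|\ \exists k\le |y|:\ y^kUx^i\ \wedge\ \Phi(y^k,x^i)\le T(i)\},$$

$$Km^T(x):=\min\{|y| : y\in M^T_x\},\qquad e_T(x):=2^{-Km^T(x)}.$$

If $M^T_x$ is empty, then $Km^T(x)=\infty$ and $e_T(x)=0$. For nonnegative functions on $X^*$, we write $f\ll f'$ if $f\le cf'$ for some positive integer $c$.

**Definition:** A growth function $T$ *learns* $z\in X^\infty$ if, for all growth functions $t$ and $g$,

$$\forall^\infty n:\quad Km^T(z^n)\le Km^t(z^n)+g(n).$$

The sequence $z$ is *learnable* if some $T$ learns it.

(In [1] this is phrased as a minimality condition. "Minimal" and "least" agree here, because $Km^{\max(T,t)}$ lies below both $Km^T$ and $Km^t$.)

A *recursive probability measure* (r.p.m.) is given by a recursive function $p:X^*\to(0,1)\cap\mathbb Q$. Its probabilities are

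$$\bar p(\Lambda)=1,\qquad \bar p(x1)=p(x)\bar p(x),\qquad \bar p(x0)=(1-p(x))\bar p(x).$$

A *recursive $p$-martingale* is a recursive function $V:X^*\to\mathbb Q_{\ge0}$ with $V(x)=p(x)V(x1)+(1-p(x))V(x0)$, or equivalently

$$(V\bar p)(x)=(V\bar p)(x0)+(V\bar p)(x1). \tag{3}$$

**Definition:** $z$ is *$p$-random* if $\forall^\infty n: V(z^n)<h(n)$ holds for every recursive $p$-martingale $V$ and every growth function $h$. It is a *general random sequence* if it is $p$-random for some r.p.m. $p$.

By a *semimeasure* we shall mean a recursive function $m:X^*\to\mathbb Q_{\ge0}$ with $m(x)\ge m(x0)+m(x1)$. Examples are $\bar p$ and $V\bar p$. Time bounds give further examples, as noted in [1].

**Fact:** Let $m_T(x)$ be the uniform measure of the set $S_x:=M^T_xX^\infty$. Then $m_T$ is a semimeasure, and $e_T\le m_T$.

Indeed, $S_{x0}$ and $S_{x1}$ are subsets of $S_x$, and they are disjoint by (1). By (2), every witness $k$ in the definition of $M^T_x$ is at most $L:=2^{T(|x|)}$. So $m_T(x)$ is the proportion of words of length $L$ that lie in $M^T_x$, and this can be computed. Finally, $S_x$ contains $yX^\infty$ for every $y\in M^T_x$, which gives $e_T\le m_T$.

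**Theorem 1.** *For every semimeasure $m$ (recursive and rational-valued, as above) there are an r.p.m. $p$ and a growth function $T$ such that*

$$m\ \ll\ \bar p\ \ll\ e_T .$$

**Proof:** After dividing $m$ by a constant we may assume $m(\Lambda)<1$. We compute half-open intervals $I_x$ with dyadic rational endpoints and with lengths

$$|I_x|>m(x). \tag{4}$$

Put $I_\Lambda:=[0,1)$. If $I_x=[a,b)$ satisfies (4), then $a+m(x0)<b-m(x1)$. Search for a dyadic rational $r$ strictly between these two numbers, and put

$$I_{x0}:=[a,r),\qquad I_{x1}:=[r,b).$$

Both pieces satisfy (4). Hence $p(x):=|I_{x1}|/|I_x|$ is an r.p.m., and $\bar p(x)=|I_x|>m(x)$.

The same intervals serve as the code. Let $J_y:=[0.y,\ 0.y+2^{-|y|})$, where $0.y$ is read in binary, and let $yAx$ mean $J_y\subseteq I_x$. This relation is decidable. It satisfies (1), because the hypotheses of (1) give $J_v\subseteq I_x\cap I_u$, while incomparable words have disjoint intervals. Take $w$ such that $yAx$ implies $wyUx$. For each word $u$, compute $d(u)\in\mathbb N$ such that the endpoints of $I_u$ are multiples of $2^{-d(u)}$. Then

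$$T(n):=n+\max\{\Phi(wv,u)\ :\ |u|\le n,\ |v|\le d(u),\ vAu\}$$

is a growth function.

Given $x$, choose $j$ with $|I_x|/4<2^{-j}\le|I_x|/2$. Then $J_y\subseteq I_x$ for some $y$ of length $j$. For $i\le|x|$ put $k:=\min(j,d(x^i))$. We claim that $J_{y^k}\subseteq I_{x^i}$. This is clear if $k=j$. Otherwise $I_{x^i}$ is a union of intervals $J_v$ with $|v|=k$, and the one containing $J_y$ is $J_{y^k}$.

So for every $i\le|x|$ we have $w(y^k)\,U\,x^i$ with running time at most $T(i)$. This says that $wy\in M^T_x$. Therefore $e_T(x)\ge2^{-|w|-j}>2^{-|w|-2}\,\bar p(x)$. ∎

**Theorem 2.** (Fuchs [1]) *With $U$ and $\Phi$ as above, the following are equivalent for each $z\in X^\infty$:*

*(a) $z$ is learnable;*

*(b) $z$ is $p$-random for some r.p.m. $p$.*

**Proof:** Write $f\preceq f'$ if $\forall^\infty n: f(z^n)\le h(n)f'(z^n)$ holds for every growth function $h$. Along with $h$, the functions $2^h$, $\lfloor\log\max(h,1)\rfloor$ and $\lfloor h/c\rfloor$ are growth functions. Hence constant factors on either side do not affect $\preceq$, and the two definitions read as follows:

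- $T$ learns $z$ iff $e_t\preceq e_T$ for every growth function $t$;
- $z$ is $p$-random iff $V\bar p\preceq\bar p$ for every recursive $p$-martingale $V$.

"(a) ⇒ (b)": Let $T$ learn $z$. Theorem 1, applied to $m_T\ge e_T$, gives an r.p.m. $p$ with $e_T\ll\bar p$. Let $V$ be any recursive $p$-martingale. Theorem 1, applied to $V\bar p$, gives a growth function $t$ with $V\bar p\ll e_t$. Thus

$$V\bar p\ \ll\ e_t\ \preceq\ e_T\ \ll\ \bar p,$$

and $z$ is $p$-random.

"(b) ⇒ (a)": Let $z$ be $p$-random. Theorem 1, applied to $\bar p$, gives a growth function $T$ with $\bar p\ll e_T$. Let $t$ be any growth function. Theorem 1, applied to $m_t\ge e_t$, gives an r.p.m. $q$ with $e_t\ll\bar q$. By (3), $\bar q/\bar p$ is a recursive $p$-martingale. Thus

$$e_t\ \ll\ \bar q\ \preceq\ \bar p\ \ll\ e_T,$$

and $T$ learns $z$. ∎

The constructions are effective and do not depend on $z$. So we also recover the supplement in [1] that $p$ can be computed from $T$, and $T$ from $p$.

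Several ingredients are old. The semimeasure $m_T$ and the passage between martingales and quotients of measures are in [1]. Schubert [6, Theorem 10] expresses Schnorr randomness for $p$ as weak optimality of $p$ among recursive predictors. The relation $J_y\subseteq I_x$ is arithmetic coding, as in the usual proof of Levin's bound $Km(x)\le-\log\bar p(x)+O(1)$ for complexity without a time limit ([3], [7, Chapter 5]). Using spare capital to make a martingale rational or dyadic is a familiar device ([4], [2]). What we add is the observation that the single inequality (4) replaces three separate steps.

*Completion.* The proof in [1] invokes a separate construction to enlarge the normalized $m_T$ to a positive martingale (compare [6, Theorem 1(b)]). It then translates back and forth between uniform martingales, measures and $p$-martingales. Here the lengths $|I_x|$ are additive and positive automatically, and uniform martingales do not occur.

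*Choice of code words.* In [1] a second construction assigns to each $x$ the name $F(x)$ of a longest binary subinterval of its interval, and four facts about $F$ are verified. Even then the condition on all $i\le|x|$ in $M^T_x$ needs a further argument, since $F(x^i)$ need not be a prefix of $F(x)$. For example, if $p(\Lambda)=2/3$ and $p=1/2$ elsewhere, then $F(1)=1$ and $F(100)=011$. Here the intervals that define the measure are the code, and any binary subinterval will do.

*Rounding.* Substituting the textbook code for $F$ does not by itself meet that condition. In the same example the word $1$ has the interval $[1/3,1)$. A description of $1$ followed by $n$ zeros must be read for at least $n$ digits before it determines the leading $1$. By (2), no value $T(1)$ covers all these descriptions. One would first approximate the measure by a dyadic one and control the errors. Here the strictness of (4) allows dyadic cuts from the start, and there is no error to estimate.

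These comparisons are with [1] and with the textbook argument. The text of the journal article [5] was not available to us.
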